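# Differentially Private Distributed Stochastic Optimization without Bounded Adjacency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the time-varying sample-size framework of Wang and Zhang, one sample may be replaced in every batch, but only if the sampled gradient moves by at most a constant $C$. Since only the variance $\sigma^2$ of the sampled gradients is bounded, this leaves outliers unprotected. This paper determines the price of enlarging or removing $C$. Consider $n$ agents with $\mu$-strongly convex smooth costs on $\mathbb R^d$, sample sizes $\gamma_k$ with $\gamma_{2k}=O(\gamma_k)$, and cumulative budget $\varepsilon$. For every $C\in(0,\infty]$, the minimax mean-square error after $K$ iterations is

$$\frac1{n\mu^2}\left[\frac{\sigma^2}{K\gamma_K}+\frac{d}{\varepsilon^2\gamma_K^2}\min\left\{C^2,\ \frac{\sigma^2\gamma_K}{\min\{\gamma_K,\ln K\}}\right\}\right]$$

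up to a factor of the order of the condition number $\kappa$. This holds once $K$ is polynomially large and $\varepsilon\min\{\gamma_K,\ln K\}$ exceeds $\kappa d$ by a polylogarithmic factor. For $C=\infty$, the error is smaller than the classical heavy-tailed rate by the factor $\varepsilon\min\{\gamma_K,\ln K\}$. No algorithm whose cumulative budget is a sum of per-iteration budgets can achieve this gain. The algorithm that achieves it is not computationally efficient.

## I. Introduction

Agents that solve an optimization problem over a network exchange messages computed from personal data, and an eavesdropper may record all of them. Differential privacy [4] limits what such a record reveals. The strength of the guarantee depends both on the budget $\varepsilon$ and on the adjacency relation, which specifies the changes of data to be hidden.

Wang and Zhang [1] consider agents that draw a batch of $\gamma_k$ samples at iteration $k$, and they hide the replacement of one sample in every batch. They show that increasing sample sizes make convergence compatible with a finite cumulative budget. Their adjacency relation admits a replacement only if it moves the sampled gradient by at most $C$, and the noise needed for a given budget is proportional to $C$. The extensions [2], [3] keep this constant. The convergence analysis of [1], on the other hand, assumes only a bounded variance. Sampled gradients may therefore be arbitrarily large, and the most unusual records fall outside the stated guarantee.

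For a single dataset, the cost of protecting arbitrary replacements is known. With $\gamma$ samples of variance $\sigma^2$, the optimal mean-square error of an $\varepsilon$-private mean is of order $d\sigma^2/(\varepsilon\gamma)$ [5]; see also [6]. Lowy [7] recently obtained the corresponding rate for stochastic convex optimization. Faster rates are available under person-level privacy [8], [9], but there the algorithm knows which samples belong to the same person. In the setting of [1], the position of the replaced sample is unknown and may change from batch to batch.

Two questions follow. (1) How does the optimal error depend on $C$, and what is it when $C=\infty$? (2) Can further iterations reduce the cost of privacy, even though each of them contains another replaced sample? We are not aware of earlier work on either question. The contributions are as follows.

- An algorithm is given that protects arbitrary replacements. For a fixed condition number, its error is of order $d\sigma^2/(n\mu^2\varepsilon^2\gamma_K\min\{\gamma_K,\ln K\})$. Compared with [1]–[3], no constant $C$ is needed. Compared with the rate of [5]–[7], the error is smaller by the factor $\varepsilon\min\{\gamma_K,\ln K\}$.
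- A matching lower bound is proved for every $C$ and for arbitrary interactive algorithms. The optimal error thus stops growing when $C$ reaches $\sigma\sqrt{\gamma_K/\min\{\gamma_K,\ln K\}}$.
- The single-dataset rate is shown to be a barrier for every algorithm whose cumulative budget is a sum of per-iteration budgets. This includes clipped gradient perturbation and group-privacy versions of [5]–[7].

The gain has a simple source. Outliers of frequency about $1/\gamma$ can be erased from a typical batch by one replacement. They cannot be erased in this way from the batches in which they happen to cluster, and among many batches there will be some in which they do.

Section II formulates the problem. Section III presents the algorithm with its privacy and convergence analyses. Section IV proves the lower bounds, Section V gives an example, and Section VI concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball of $\mathbb R^d$, and $e_1,\dots,e_d$ is the standard basis. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. The symbols $c_1,c_2,\dots$ denote positive absolute constants, and $\ln^+x=\max\{0,\ln x\}$.

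## II. Problem formulation

### A. Distributed stochastic optimization

A network of $n\ge2$ agents seeks the minimizer $x^*$ of

$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}[\ell_i(x,\xi_i)].$$

The sampled gradient of Agent $i$ is denoted by $g_i(x,\xi_i)$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex, $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i(0)\|\le G$.

Put $\kappa=L/\mu$ and $\mathcal X=(G/\mu)\mathbb B$, so that $x^*\in\mathcal X$.

**Assumption 2.** For $x\in\mathcal X$, $\mathbb E[g_i(x,\xi_i)]=\nabla f_i(x)$ and $\mathbb E\|g_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$, where $0<\sigma\le G$.

With $M=3\kappa G$, these assumptions give $\mathbb E\|g_i(x,\xi_i)\|^2\le(G+\kappa G)^2+\sigma^2\le M^2$ on $\mathcal X$.

**Assumption 3.** The communication graph is undirected and connected. Its weight matrix $A$ is doubly stochastic and positive on the edges.

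### B. Distributed algorithms

At iteration $k\le K$, each agent receives a batch of $\gamma_k$ fresh independent samples, where $\gamma_k$ is nondecreasing. Its $K$ batches form its *stream*.

An agent's messages to its neighbors, and its final estimate $x_{i,K}$, may be arbitrary measurable functions of its samples so far, its own independent randomness, and the messages it has received. The *transcript* $\Pi$ is the list of all messages. The parameters above, including $K$ and $A$, are public.

### C. Differential privacy

**Definition 1** (Adjacency). Let $C\in(0,\infty]$. Two streams of Agent $i$ are *$C$-adjacent* if, for each $k$, their $k$th batches differ in at most one position, and the two samples $\xi,\xi'$ in that position satisfy $\sup_x\|g_i(x,\xi)-g_i(x,\xi')\|_1\le C$.

**Definition 2** (Privacy). Two streams of an agent are *$b$-close* for an algorithm if exchanging them changes the probability of every set of transcripts by a factor of at most $e^b$, whatever the other agents' streams are.

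The algorithm is *$\varepsilon$-differentially private* if $C$-adjacent streams are $\varepsilon$-close. It is *additive* if there are $\eta_k\ge0$ with $\sum_k\eta_k\le\varepsilon$ such that $C$-adjacent streams differing only in batch $k$ are $\eta_k$-close.

**Remark 1.** Definition 1 applies the adjacency relation of [1] at every iteration, as the cumulative accounting in [1, Lemma 1, Theorems 1 and 5] does. That accounting is additive. So is the use of group privacy with $\eta_k=\varepsilon/K$. Closeness parameters add along a sequence of streams, so additive algorithms are $\varepsilon$-differentially private.

**Problem of interest:** For $0<\varepsilon\le1$, determine

$$\mathcal E_K(C)=\inf\ \sup\ \max_i\ \mathbb E\|x_{i,K}-x^*\|^2 .$$

The infimum is over $\varepsilon$-differentially private algorithms, and the supremum is over problems satisfying Assumptions 1 and 2. The answer is expressed through

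$$\Lambda_K=\min\{\gamma_K,\ln K\},\qquad \Psi_K(C)=\frac1{n\mu^2}\left[\frac{\sigma^2}{K\gamma_K}+\frac d{\varepsilon^2\gamma_K^2}\min\Big\{C^2,\frac{\sigma^2\gamma_K}{\Lambda_K}\Big\}\right].$$

## III. Differentially private distributed stochastic optimization via batch aggregation

The main component of the algorithm is an aggregator that turns $J\ge3$ batches of $\gamma$ sampled gradients into one private vector. Set

$$\Lambda=\min\{\gamma,\ln J\},\qquad \tau=\tfrac14J^{-1/4},\qquad B=\sigma\sqrt\gamma\,J^{1/4}.$$

Fix a finite $(M^2/B)$-net $\mathcal Q\subset B\mathbb B$ containing $0$. Let $Q(y)$ be obtained by projecting $y$ onto $B\mathbb B$ and rounding to a nearest point of $\mathcal Q$. This step serves only to give finiteness and concentration. The noise level will not depend on $B$.

An *array* is a family $X=(X_{k,l})_{k\le J,\,l\le\gamma}$ with entries in $\mathcal Q$, whose rows represent batches. Let $\bar X$ and $\Sigma_X$ be the mean and covariance of the empirical distribution of its entries. Arrays carry the metric

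$$\rho(X,X')=\max_k\#\{l:X_{k,l}\ne X'_{k,l}\}.$$

For an open half-space $H$, let $N_k(H)$ be the number of entries of row $k$ in $H$, and let $q_X(H)$ be the fraction of all entries in $H$. Write $P_j(q)=\binom\gamma jq^j(1-q)^{\gamma-j}$ and $F_j(q)=\sum_{i\ge j}P_i(q)$.

**Definition 3.** An array is *regular* if $\frac1{J\gamma}\sum_{k,l}\|X_{k,l}\|^2\le(4M)^2$ and

$$\Big|\tfrac1J\#\{k:N_k(H)\ge j\}-F_j(q_X(H))\Big|\le\tau\quad\text{for all }H\text{ and }1\le j\le\gamma. \tag{1}$$

A *chain from $X$* is a sequence of regular arrays $X=X^0,X^1,\dots,X^N$. Its *length* is $\sum_\nu\rho(X^{\nu-1},X^\nu)$.

The zero array is regular. For a regular $X$ and an integer $s\ge0$, let $Z_X(s)$ be the set of all vectors $\sum_\nu\pm(\bar X^\nu-\bar X^{\nu-1})$, over all signs and all chains from $X$ of length at most $s$. This set is finite, symmetric, and contains $0$.

Given a budget $\beta\in(0,1]$, put

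$$\vartheta=\frac\beta{8d},\qquad r=\frac{c_1}{\vartheta\sqrt{\gamma\Lambda}}\Big(\frac{3\sigma}{\sqrt d}+Me^{-\sqrt{2c_2\vartheta\Lambda}}\Big), \tag{2}$$

where $c_1,c_2$ are the constants of Lemma 3 below. For regular $X$, define

$$\Omega_X(s)=\bar X+Z_X(s)+r\mathbb B,\qquad \varphi_X(y)=\sum_{s=0}^\infty e^{-\beta s/2}\,\mathbf 1\{y\in\Omega_X(s)\}.$$

On an arbitrary array $X$, the aggregator $\mathcal M_\beta(X)$ outputs a random vector with density proportional to

$$\tilde\varphi_X(y)=\max_{X'\text{ regular}}e^{-\beta\rho(X,X')/2}\varphi_{X'}(y).$$

This function is integrable, because there are finitely many arrays and $\Omega_{X'}(s)$ lies in a ball of radius $r+8Ms$.

**Remark 2.** The function $\varphi_X$ is a symmetrized form of the ladder and inverse-sensitivity mechanisms [10], [11]. The passage to $\tilde\varphi_X$ follows the extension principle of [12]. The new ingredients are condition (1) and its consequences in Lemmas 2 and 3.

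For the optimization algorithm, take $\gamma=\gamma_{\lceil K/2\rceil}$ and $J=\lceil K^{1/3}\rceil$. Let $\chi=\max\{1,\varepsilon\Lambda/(\kappa d)\}$ and $T=\lceil\kappa\chi^{1/3}\rceil$. For $t=1,\dots,J$, set

$$\omega_t=\frac1{4\kappa}\Big(1-\frac1{4\kappa}\Big)^{J-t},\qquad J_t=J+\Big\lfloor\frac{\omega_tK}4\Big\rfloor,\qquad \beta_t=\frac\varepsilon2\Big(\omega_t+\frac{\mathbf 1\{t>J-T\}}T\Big).$$

Geometrically increasing budgets are a known device for strongly convex problems [16].

> **Algorithm 1.** Set $\hat x_0=0$ and start after iteration $\lceil K/2\rceil$. For $t=1,\dots,J$:
>
> 1. During the next $J_t$ iterations, Agent $i$ evaluates $g_i(\hat x_{t-1},\cdot)$ on the first $\gamma$ samples of each batch.
> 2. It forms $y_{i,t}$ by one of two options, fixed in advance.
>    - **Option (a)**, for $C<\infty$: average these gradients and add independent Laplace noise of scale $C/(\gamma\beta_t)$ to each coordinate.
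>    - **Option (b)**, for any $C\le\infty$: apply $Q$ to the gradients of the first $J$ batches to obtain an array $X_i$, and draw $y_{i,t}=\mathcal M_{\beta_t}(X_i)$.
> 3. During the next $n$ iterations, the agents compute $\bar y_t=\frac1n\sum_iy_{i,t}$ by Lemma A.1. Each sets $\hat x_t$ to be the projection of $\hat x_{t-1}-\bar y_t/L$ onto $\mathcal X$.
>
> Output $x_{i,K}=\hat x_J$.

Option (a) is ordinary gradient perturbation. It is included to cover small values of $C$.

### A. Privacy analysis

**Lemma 1.** For regular $X$, $\tilde\varphi_X=\varphi_X$. For any arrays with $\rho(X,X')\le1$, the densities of $\mathcal M_\beta(X)$ and $\mathcal M_\beta(X')$ differ by a factor of at most $e^\beta$.

*Proof:* Let $X,X'$ be regular and $m=\rho(X,X')$. Prefixing $X$ to a chain from $X'$ shows that $\Omega_{X'}(s)\subset\Omega_X(s+m)$. Hence $e^{-\beta m/2}\varphi_{X'}\le\varphi_X$, which proves the first claim.

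For arbitrary arrays with $\rho(X,X')\le1$, the triangle inequality gives $e^{-\beta/2}\tilde\varphi_{X'}\le\tilde\varphi_X\le e^{\beta/2}\tilde\varphi_{X'}$. Normalization contributes another factor $e^{\beta/2}$. $\square$

**Theorem 1.** Algorithm 1 is $\varepsilon$-differentially private. With Option (b), this holds for $C=\infty$.

*Proof:* The transcript is a function of the vectors $y_{i,t}$. Given the vectors of the earlier stages, $\hat x_{t-1}$ is fixed, and the agents' vectors at stage $t$ are independent.

Replace the stream of Agent $i$ by an adjacent one. In Option (a), its average moves by at most $C/\gamma$ in $\ell_1$. In Option (b), its array moves by at most $1$ in $\rho$. In both cases the conditional density of $y_{i,t}$ changes by a factor of at most $e^{\beta_t}$, and those of the other agents do not change. Multiply over $t$ and use $\sum_t\beta_t\le\varepsilon$. $\square$

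### B. Sensitivity analysis

One replacement per batch can change the frequency of a half-space by $1/\gamma$. Between regular arrays, small frequencies move much more slowly. Put

$$w=\frac\Lambda{256\gamma},\qquad z(q)=\frac1{1+\ln^+(w/q)},\qquad z(0)=0 .$$

**Lemma 2.** Let $X,X'$ be regular, $m=\rho(X,X')$, $q=q_X(H)$ and $q'=q_{X'}(H)$. Then

$$|q-q'|\le\frac m\gamma,\qquad |z(q)-z(q')|\le\frac{640\,m}\Lambda .$$

*Proof:* The first bound is immediate. For the second, we may assume $m\ge1$ and $q<p:=\min\{q',w\}$. Note that $z(q')=z(p)$. Let

$$h=\frac1{z(p)}\ge1,\qquad j'=\Big\lfloor\frac\Lambda{16h}\Big\rfloor,\qquad j=j'-m.$$

If $j'<2m$, then $z(p)<32m/\Lambda$ and we are done. Suppose that $j'\ge2m$. Since $\gamma p=\Lambda e^{1-h}/256\le\Lambda/(256h)$, we have

$$j\ge\frac{j'}2\ge\frac\Lambda{64h}\ge4\gamma p,\qquad \ln\frac{2j'}{\gamma p}\le\ln(32e^{h-1})\le3.5h. \tag{3}$$

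Also $j'\le\gamma/2$ and $p\le1/2$. Therefore

$$P_{j'}(p)\ge\Big(\frac{\gamma p}{j'}\Big)^{j'}e^{-2\gamma p}\ge\exp\Big(-\frac{3.5\Lambda}{16}-\frac\Lambda{128}\Big)\ge e^{-\Lambda/4}\ge4\tau. \tag{4}$$

If a row of $X'$ has at least $j'$ entries in $H$, the same row of $X$ has at least $j$. Applying (1) to both arrays gives

$$P_{j'}(p)\le F_{j'}(q')\le F_j(q)+2\tau .$$

For $i\ge j$, (3) gives $P_{i+1}(q)\le\frac{2\gamma q}{i+1}P_i(q)\le\frac12P_i(q)$. Hence $F_j(q)\le2P_j(q)$. Together with (4), this yields

$$P_{j'}(p)\le4P_j(q), \tag{5}$$

and in particular $q>0$. By (3) again,

$$\ln\frac{P_j(p)}{P_j(q)}=\int_q^p\Big(\frac jx-\frac{\gamma-j}{1-x}\Big)dx\ge\frac j2\ln\frac pq,\qquad \frac{P_j(p)}{P_{j'}(p)}\le\Big(\frac{2j'}{\gamma p}\Big)^m\le e^{3.5mh}.$$

Combining these with (5) gives $\frac j2\ln(p/q)\le\ln4+3.5mh\le5mh$. Thus $\ln(p/q)\le640mh^2/\Lambda$, and

$$z(p)-z(q)=\frac1h-\frac1{h+\ln(p/q)}\le\frac{\ln(p/q)}{h^2}\le\frac{640m}\Lambda.\qquad\square$$

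**Lemma 3.** There are $c_1,c_2$ such that, for every regular $X$, integer $s\ge1$ and unit vector $u$,

$$\psi_s(u):=\max_{\zeta\in Z_X(s)}\langle u,\zeta\rangle\le\frac{c_1s}{\sqrt{\gamma\Lambda}}\Big(\sqrt{u^T\Sigma_Xu}+Me^{-c_2\Lambda/s}\Big).$$

*Proof:* Fix a chain from $X$ of length at most $s$. For $t>0$, let $H_t^\pm=\{y:\pm\langle u,y-\bar X\rangle>t\}$. Then

$$\langle u,\bar X^\nu-\bar X\rangle=\int_0^\infty\big[q_{X^\nu}(H_t^+)-q_{X^\nu}(H_t^-)\big]dt .$$

Fix one sign. Write $q_\nu$ for the frequency of the corresponding half-space in $X^\nu$, and let $V(t)=\sum_\nu|q_\nu-q_{\nu-1}|$. It suffices to bound $\int_0^\infty V(t)\,dt$.

Let $q^*=\max_\nu q_\nu$, $b=\min\{1,q^*/w\}$ and $b_0=\min\{1,q_0/w\}$. We claim that

$$V(t)\lesssim\frac s\gamma\,b^{3/4}. \tag{6}$$

If $q^*\ge w$, this follows from the first bound of Lemma 2. Otherwise, on $(0,q^*]$ we have

$$\frac{dq}{dz}=q\Big(1+\ln\frac wq\Big)^2\lesssim w\Big(\frac qw\Big)^{3/4}\le wb^{3/4}.$$

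The second bound of Lemma 2 then gives $V(t)\lesssim wb^{3/4}s/\Lambda$, which proves (6).

Lemma 2 also gives

$$z(q^*)\le z(q_0)+\frac{640s}\Lambda\le\max\Big\{\frac54z(q_0),\frac{3200s}\Lambda\Big\}.$$

Since $\min\{1,q/w\}=e^{1-1/z(q)}$, it follows that $b\le e\max\{b_0^{4/5},\delta\}$, where $\delta=e^{-\Lambda/(3200s)}$.

Let $v^2=u^T\Sigma_Xu$. Markov's inequality gives $q_0\le v^2/t^2$. It also gives $q^*\le(8M)^2/t^2$, because all arrays in the chain are regular. Hence

$$b^{3/4}\lesssim\min\Big\{1,\frac{v^2}{wt^2}\Big\}^{3/5}+\min\Big\{\delta,\frac{M^2}{wt^2}\Big\}^{3/4}.$$

The integral of the right side over $t>0$ is $(6v+3M\delta^{1/4})/\sqrt w$. Since $\gamma\sqrt w=\sqrt{\gamma\Lambda}/16$, the lemma follows from (6). $\square$

### C. Convergence analysis

**Lemma 4.** If $X$ is regular and $\operatorname{tr}\Sigma_X\le9\sigma^2$, then $Y=\mathcal M_\beta(X)$ satisfies $\mathbb E[Y]=\bar X$ and

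$$\mathbb E\|Y-\bar X\|^2\le4r^2\lesssim\frac d{\beta^2\gamma\Lambda}\Big(\sigma^2+dM^2e^{-\sqrt{c_2\beta\Lambda/d}}\Big).$$

*Proof:* For $s\ge1$, we have $c_2\Lambda/s+\vartheta s/2\ge\sqrt{2c_2\vartheta\Lambda}$. Thus (2) gives

$$\frac{c_1s}{\sqrt{\gamma\Lambda}}\Big(\frac{3\sigma}{\sqrt d}+Me^{-c_2\Lambda/s}\Big)\le r\vartheta se^{\vartheta s/2}\le r(e^{\vartheta s}-1).$$

On the unit sphere, $\sqrt{u^T\Sigma_Xu}$ has average at most $3\sigma/\sqrt d$ and maximum at most $3\sigma$. By Lemma 3, the average of $\psi_s$ is therefore at most $r(e^{\vartheta s}-1)$. Its maximum is at most $\sqrt d\,r(e^{\vartheta s}-1)\le r(e^{d\vartheta s}-1)$.

The convex hull of $Z_X(s)+r\mathbb B$ has support function $\psi_s+r$. Using Lemma A.2 and $d\vartheta=\beta/8$, we obtain for all $s\ge0$

$$\operatorname{vol}(r\mathbb B)\le\operatorname{vol}\Omega_X(s)\le e^{\beta s/8}\operatorname{vol}(r\mathbb B),\qquad \Omega_X(s)\subset\bar X+re^{\beta s/8}\mathbb B .$$

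By Lemma 1, the density of $Y$ is proportional to $\varphi_X$. Hence

$$\mathbb E\|Y-\bar X\|^2\le\frac{\sum_se^{-\beta s/2}e^{\beta s/8}r^2e^{\beta s/4}}{\sum_se^{-\beta s/2}}=r^2\,\frac{1-e^{-\beta/2}}{1-e^{-\beta/8}}\le4r^2 .$$

Finally, $\varphi_X$ is symmetric about $\bar X$, so $\mathbb E[Y]=\bar X$. $\square$

**Lemma 5.** Let $g$ be a random vector with mean $\theta$, $\mathbb E\|g\|^2\le M^2$ and $\mathbb E\|g-\theta\|^2\le\sigma^2$. Let $J\ge(M/\sigma)^8$, and let $X$ consist of independent copies of $Q(g)$. Then

$$\mathbb E\|\bar X-\theta\|^2\le\frac{8M^4}{\sigma^2\gamma\sqrt J}.$$

Moreover, $X$ satisfies the hypotheses of Lemma 4 except with probability at most $p_J:=3(J\gamma+1)^{d+3}e^{-\sqrt J/8}$.

*Proof:* We have $B\ge M$ and $M^2/B\le\sigma$. The projection moves $g$ by at most $\|g\|^2/B$, so $\|\mathbb E[Q(g)]-\theta\|\le2M^2/B$. It is nonexpansive and fixes $\theta$, so $\mathbb E\|Q(g)-\theta\|^2\le4\sigma^2$. Thus $\mathbb E\|\bar X-\theta\|^2\le4M^4/B^2+4\sigma^2/(J\gamma)$, which gives the first claim.

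The variables $\|X_{k,l}-\theta\|^2$ lie in $[0,4B^2]$. By the multiplicative Chernoff bound, their average exceeds $8\sigma^2$ with probability at most $e^{-J\gamma\sigma^2/(3B^2)}=e^{-\sqrt J/3}$. Outside this event, $\operatorname{tr}\Sigma_X\le9\sigma^2$ and the root mean square of the entries is at most $4M$.

It remains to verify (1). By exchangeability, we may fix the $J\gamma$ entries and place them in the array uniformly at random. Half-spaces have VC dimension $d+1$, so by Sauer's lemma they cut out at most $(J\gamma+1)^{d+1}$ subsets of these entries [18].

Fix one such subset, of size $qJ\gamma$. Its positions are distributed as independent Bernoulli$(q)$ marks, conditioned on their total being $qJ\gamma$. This total is a mode, so the conditioning event has probability at least $1/(J\gamma+1)$. For independent marks and a given $j$, Hoeffding's inequality bounds the probability that (1) fails by $2e^{-2J\tau^2}=2e^{-\sqrt J/8}$. A union bound over $j$ and the subsets completes the proof. $\square$

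**Theorem 2.** Suppose that Assumptions 1–3 hold and

$$K\ge R^{60},\qquad R:=2nd\kappa\,(G/\sigma)\ln(3\gamma_K). \tag{7}$$

Then Algorithm 1 ends by iteration $K$. With Option (a),

$$\mathbb E\|x_{i,K}-x^*\|^2\lesssim\frac{\sigma^2}{n\mu^2K\gamma}+\frac{\kappa dC^2}{n\mu^2\varepsilon^2\gamma^2}. \tag{8}$$

With Option (b),

$$\mathbb E\|x_{i,K}-x^*\|^2\lesssim\frac{\kappa d}{n\mu^2\varepsilon^2\gamma\Lambda}\Big(\sigma^2+dM^2e^{-c_3(\varepsilon\Lambda/(\kappa d))^{1/3}}\Big). \tag{9}$$

If $\kappa=1$, the exponent $1/3$ in (9) can be replaced by $1/2$.

*Proof:* Condition (7) gives $\max\{4,n,M/\sigma\}\le R\le J^{1/20}$. Hence Lemma 5 applies, and the algorithm uses at most $J(J+n)+K/4\le K/2$ iterations. Put $E_t=\mathbb E\|\hat x_t-x^*\|^2$ and $a=1-1/\kappa$. The map $x\mapsto x-\nabla f(x)/L$ fixes $x^*$ and is $a$-Lipschitz. Since $a\le(1-\frac1{2\kappa})(1-\frac1{4\kappa})^2$, we have

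$$a^{J-t}\omega_t^{-m}\le(4\kappa)^me^{-(J-t)/(2\kappa)},\qquad m=1,2. \tag{10}$$

*Step 1: Option (a).* Given the past, the vectors $y_{i,t}$ are independent and unbiased. Hence

$$E_t\le aE_{t-1}+\frac1{nL^2}\Big(\frac{\sigma^2}{J_t\gamma}+\frac{2dC^2}{\gamma^2\beta_t^2}\Big).$$

Iterate this inequality, using $J_t\ge\omega_tK/4$, $\beta_t\ge\varepsilon\omega_t/2$ and (10). The result is the right side of (8) plus $e^{-J/\kappa}G^2/\mu^2$. The extra term is absorbed, because $\kappa\le J^{1/20}$ and $nK\gamma G^2/\sigma^2\le J^3R^2e^R$.

*Step 2: The recursion for Option (b).* Write $\bar y_t=\nabla f(\hat x_{t-1})+b_t+\zeta_t$, where

$$b_t=\frac1n\sum_i\big(\bar X_i-\nabla f_i(\hat x_{t-1})\big),\qquad \zeta_t=\frac1n\sum_i(y_{i,t}-\bar X_i).$$

Let $r_t$ be the radius (2) for $\beta=\beta_t$, and condition on the past and on the arrays. If all $n$ arrays satisfy the hypotheses of Lemma 4, then $\zeta_t$ has mean zero and second moment at most $4r_t^2/n$. The complementary event has probability at most $np_J$, and on it $\|\hat x_t-x^*\|\le2G/\mu$.

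Using $(ax+y)^2\le ax^2+\kappa y^2$, we obtain

$$E_t\le aE_{t-1}+\frac{\kappa\,\mathbb E\|b_t\|^2}{L^2}+\frac{4r_t^2}{nL^2}+\frac{4np_JG^2}{\mu^2}.$$

By Lemma 5 and iteration,

$$E_J\le\frac1{\mu^2}\Big[e^{-J/\kappa}G^2+\frac{8M^4}{\sigma^2\gamma\sqrt J}+4\kappa np_JG^2\Big]+\frac4{nL^2}\sum_ta^{J-t}r_t^2. \tag{11}$$

We have $nM^4/\sigma^4\le R^5$, $\kappa n^2\gamma G^2/\sigma^2\le R^2e^R$, and $(d+3)\ln(J\gamma+1)\lesssim R\ln J$. Since $R\le J^{1/20}$, the bracket in (11) is $\lesssim\sigma^2/(n\gamma\ln J)$. It is therefore absorbed in (9).

*Step 3: The privacy noise.* By Lemma 4 and (10),

$$\sum_ta^{J-t}r_t^2\lesssim\frac{\kappa^2d}{\varepsilon^2\gamma\Lambda}\sum_te^{-(J-t)/(2\kappa)}\Big(\sigma^2+dM^2e^{-\sqrt{c_2\beta_t\Lambda/d}}\Big).$$

The weights $e^{-(J-t)/(2\kappa)}$ have sum $\lesssim\kappa$. This already proves (9) when $\chi=1$.

Let $\chi>1$. For $t>J-T$, we have $\beta_t\Lambda/d\ge\varepsilon\Lambda/(2Td)\ge\chi^{2/3}/4$. The remaining weights have sum $\lesssim\kappa e^{-T/(2\kappa)}\le\kappa e^{-\chi^{1/3}/2}$. The sum on the right is thus $\lesssim\kappa(\sigma^2+dM^2e^{-c_3\chi^{1/3}})$, and (9) follows from (11).

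If $\kappa=1$, then $a=0$ and only the term $t=J$ contributes to the sum in (11). Since $\beta_J\ge\varepsilon/8$, the last claim follows from Lemma 4. $\square$

**Remark 3.** Two features of the aggregator give the dependence on $d$ and $n$. Lemma 3 bounds the sensitivity in each direction by the standard deviation in that direction, which saves a factor $d$. The exact symmetry in Lemma 4 makes the agents' noises average out, which gives the factor $1/n$.

## IV. Lower bounds and the minimax error

### A. Lower bound analysis

In this subsection, $\ell_i(x,\xi)=\frac\mu2\|x\|^2-\langle\xi,x\rangle$ with $\xi\in\mathbb R^d$. Assumptions 1 and 2 hold whenever $\mathbb E\|\xi_i\|^2\le\sigma^2$. If $\theta_i=\mathbb E[\xi_i]$, then $x^*=\frac1{n\mu}\sum_i\theta_i$. Definition 1 admits a replacement exactly when $\|\xi-\xi'\|_1\le C$.

The next lemma combines the volume argument of [13] with conditional independence given a transcript, as used in [14].

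**Lemma 6.** Let $0\in\Theta\subset\mathbb R^d$ and $\operatorname{vol}\Theta=\operatorname{vol}(r_0\mathbb B)>0$. For $\theta\in\Theta$, let $\mathcal D_\theta$ have mean $\theta$ and second moment at most $\sigma^2$. Fix an algorithm. Suppose that, for every agent and every $\theta$, a $\mathcal D_\theta$-stream and a $\mathcal D_0$-stream can be coupled so that they are $b$-close with probability at least $3/4$. Then the worst-case error of the algorithm is

$$\gtrsim\frac{r_0^2\,e^{-2b/d}}{n\mu^2}.$$

*Proof:* Draw $\theta_1,\dots,\theta_n$ independently and uniformly from $\Theta$. Let $U_i$ consist of $\theta_i$, the stream of Agent $i$, and its randomness.

Each message is a function of one $U_i$ and of earlier messages. Conditioning on it therefore preserves the conditional independence of $U_1,\dots,U_n$. By induction, they are independent given $\Pi$. With $\hat\theta_i=\mathbb E[\theta_i\mid\Pi]$, it follows that

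$$\mathbb E\|x_{1,K}-x^*\|^2\ge\mathbb E\operatorname{tr}\operatorname{Cov}(x^*\mid\Pi,U_1)=\frac1{n^2\mu^2}\sum_{i\ge2}\mathbb E\|\hat\theta_i-\theta_i\|^2. \tag{12}$$

Fix $i$, and let $\mathbb P_\theta$ be the law of $\Pi$ given $\theta_i=\theta$. The coupling gives

$$\mathbb P_\theta(\|\hat\theta_i-\theta\|\le t)\le\tfrac14+e^b\,\mathbb P_0(\|\hat\theta_i-\theta\|\le t).$$

The average of the right side over $\theta$ is at most $\frac14+e^b(t/r_0)^d$. For $t=\frac14r_0e^{-b/d}$, this is at most $\frac12$. Each term of the sum in (12) is therefore at least $t^2/2$. $\square$

**Theorem 3.** Suppose that $\varepsilon\Lambda_K\ge d$.

(i) For every $C\in(0,\infty]$, $\mathcal E_K(C)\gtrsim\Psi_K(C)$.

(ii) $\displaystyle\mathcal E_K(\infty)\gtrsim\frac{d\sigma^2}{n\mu^2\varepsilon\gamma_K}\,e^{-3\sqrt{\varepsilon\ln K/d}}$.

(iii) For $C=\infty$, every additive algorithm has worst-case error $\displaystyle\gtrsim\frac{d\sigma^2}{n\mu^2\varepsilon\gamma_K}$.

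*Proof:* For $k\le K$ and an integer $m\ge1$, we use the bound

$$\mathbb P\{\mathrm{Bin}(\gamma_k,p)\ge m\}\le(e\gamma_Kp/m)^m. \tag{13}$$

(i) For the sampling term, let all agents draw $\xi=\pm\sigma e_1$ with probabilities $(1\pm v)/2$, where $|v|=(16nK\gamma_K)^{-1/2}$. The two signs of $v$ give data laws with Kullback–Leibler divergence at most $1/4$, and minimizers at distance $2\sigma|v|/\mu$. Le Cam's two-point method yields the bound $\sigma^2/(n\mu^2K\gamma_K)$.

For the privacy term, set

$$N=\min\{\gamma_K,\lceil\ln(4K)\rceil\},\quad p=\frac N{e^2\gamma_K},\quad \alpha=\min\Big\{\frac C2,\frac\sigma{\sqrt p}\Big\},\quad m=\Big\lceil\frac d\varepsilon\Big\rceil .$$

Then $\Lambda_K\le N\lesssim\Lambda_K$ and $m\le2d/\varepsilon\le2N$.

For $v\in\mathbb R^d$ with $\|v\|_\infty\le m/(4N)\le1/2$, let $\nu_v$ give mass $(1\pm v_l)/(2d)$ to $\pm\alpha e_l$, for $l=1,\dots,d$. Let $\xi$ be drawn from $\nu_v$ with probability $p$, and let $\xi=0$ otherwise. Its second moment is $p\alpha^2\le\sigma^2$, and its mean is $\theta=p\alpha v/d$. These means fill a cube of half-side $\alpha m/(4e^2\gamma_Kd)$. Since $\operatorname{vol}\mathbb B\le(2\pi e/d)^{d/2}$, we get

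$$r_0\gtrsim\frac{\sqrt d\,\alpha}{\varepsilon\gamma_K}.$$

Couple the streams for $v$ and for $0$ so that their nonzero samples occupy the same positions. With probability at least $3/4$, no batch has more than $N$ nonzero samples. This is trivial if $N=\gamma_K$, and it follows from (13) otherwise.

For $0\le j<m$, we have pointwise

$$|\nu_{(j+1)v/m}-\nu_{jv/m}|\le\frac{\nu_{jv/m}}{2N}.$$

Given positions with at most $N$ nonzero samples per batch, apply Lemma A.3 to the nonzero samples, independently across batches and successively for $j=0,\dots,m-1$. Each step replaces at most one sample per batch and moves it by at most $2\alpha\le C$ in $\ell_1$. The two streams are thus $\varepsilon m$-close, and $\varepsilon m\le2d$.

Lemma 6 now gives the bound $d\alpha^2/(n\mu^2\varepsilon^2\gamma_K^2)$. Since $\alpha^2\gtrsim\min\{C^2,\sigma^2\gamma_K/\Lambda_K\}$, this proves (i).

(ii) For $p\in(0,1]$ and $\theta\in\sigma\sqrt p\,\mathbb B$, let $\xi=\theta/p$ with probability $p$ and $\xi=0$ otherwise. This is the usual rare-outlier family [5]. It has $r_0^2=\sigma^2p$, and the $\mathcal D_0$-stream is identically zero. Take

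$$h=\sqrt{\frac{\varepsilon\ln(4K)}d}\ge1,\qquad m=\Big\lceil\frac{dh}\varepsilon\Big\rceil,\qquad p=\frac{d\,e^{-1-h}}{\varepsilon\gamma_K}.$$

By (13), a given batch contains at least $m$ nonzero samples with probability at most $e^{-hm}\le1/(4K)$. Hence Lemma 6 applies with $b=\varepsilon m\le d(h+1)$. It gives the bound $d\sigma^2e^{-3h}/(n\mu^2\varepsilon\gamma_K)$, and $h\le\sqrt{\varepsilon\ln K/d}+\sqrt{\ln4}$.

(iii) Use the same family with $p=d/(4\varepsilon\gamma_K)$. If batch $k$ contains $m_k$ nonzero samples, the stream is $(\sum_k\eta_km_k)$-close to the zero stream. This sum has expectation at most $d/4$. By Markov's inequality, Lemma 6 applies with $b=d$. $\square$

### B. The minimax error

**Corollary 1.** Suppose that Assumption 3 and (7) hold, that $\gamma_{2k}\le\lambda\gamma_k$ for all $k$, and that

$$\varepsilon\Lambda_K\ge c_4\lambda\kappa d\ln^3(2\kappa dG/\sigma) \tag{14}$$

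for a sufficiently large $c_4$. Then, for every $C\in(0,\infty]$,

$$\Psi_K(C)\lesssim\mathcal E_K(C)\lesssim\kappa\lambda^2\,\Psi_K(C).$$

*Proof:* The lower bound is Theorem 3(i). In Algorithm 1, $\gamma\ge\gamma_K/\lambda$ and $\Lambda\ge\Lambda_K/(3\lambda)$. By (14), the second term in the parentheses of (9) is at most $\sigma^2$. Use Option (a) if $C^2\le\sigma^2\gamma_K/\Lambda_K$ and Option (b) otherwise, and apply Theorems 1 and 2. $\square$

**Remark 4.** A condition of the form (14) is necessary. Suppose that $\ln K\le\gamma_K$ and $d\le\varepsilon\ln K\le\frac1{36}d\ln^2d$. Then Theorem 3(ii) gives $\mathcal E_K(\infty)\gtrsim\sqrt d\,\Psi_K(\infty)$. For $\kappa=1$, the last claim of Theorem 2 allows $\ln^2$ in place of $\ln^3$ in (14). In that case, with $\lambda$ and $G/\sigma$ bounded, the threshold for $\varepsilon\ln K$ has the exact order $d\ln^2d$ as $d\to\infty$.

**Remark 5.** Let $\gamma_k\equiv\gamma$ and $\ln K\ge\gamma$, and keep $\kappa$ fixed. Corollary 1 gives the same order $d\sigma^2/(n\mu^2\varepsilon^2\gamma^2)$ for all $C\in[\sigma,\infty]$. In the long run, protecting every outlier therefore costs only a constant factor. By Theorem 3(i), reaching this level with $C=\infty$ requires a number of iterations exponential in $\gamma$.

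## V. Example

Consider distributed linear regression, as in [1]. Sensor $i$ observes $\xi_i=(u,y)$ with $y=u^T\theta_i+v$, and its sampled gradient is $uu^Tx-yu$. Suppose that $\mathbb E[uu^T]$ is positive definite, $u$ has a finite fourth moment, and $v$ is independent of $u$ with finite variance. Then Assumptions 1 and 2 hold with suitable constants. Changing $y$ by $\delta$ moves the sampled gradient by $|\delta|\,\|u\|_1$, so no finite $C$ covers all measurements. Option (b) protects all of them.

The table compares worst-case errors over the class of Assumptions 1 and 2 for $C=\infty$. Entries are orders of magnitude in units of $d\sigma^2/(n\mu^2)$, with $\kappa$ and $a>0$ fixed and under the conditions of Corollary 1. In the last two rows, these conditions hold for all large $K$.

| Sample size $\gamma_k$ | Lower bound for additive algorithms | Minimax error |
|---|---|---|
| constant $\gamma$, with $\ln K\le\gamma$ | $1/(\varepsilon\gamma)$ | $1/(\varepsilon^2\gamma\ln K)$ |
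| constant $\gamma$, with $\ln K\ge\gamma$ | $1/(\varepsilon\gamma)$ | $1/(\varepsilon\gamma)^2$ |
| $\lceil\ln(k+1)\rceil$ | $1/(\varepsilon\ln K)$ | $1/(\varepsilon\ln K)^2$ |
| $\lceil k^a\rceil$ | $1/(\varepsilon K^a)$ | $1/(\varepsilon^2K^a\ln K)$ |

## VI. Concluding remarks

The dependence of the minimax error on the adjacency constant has been determined when one sample per batch is protected and only the variance is bounded. The error saturates at $C\approx\sigma\sqrt{\gamma_K/\Lambda_K}$. For $C=\infty$, the optimal error cannot be reached by summing per-iteration budgets.

The upper and lower bounds differ by a factor of order $\kappa$, and the range where (14) fails is only partly described. The algorithm needs the horizon $K$ in advance. Its constants are large, and its aggregator enumerates exponentially many arrays. Whether the same rate can be attained in polynomial time remains open.

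## Appendix A. Lemmas

**Lemma A.1** (Finite-time averaging, cf. [15]). Under Assumption 3, there is a polynomial $\phi$ of degree $n-1$ with $\phi(A)=\frac1n\mathbf 1\mathbf 1^T$. Hence $n-1$ exchanges between neighbors suffice to compute an exact average.

*Proof:* By the Perron–Frobenius theorem, $1$ is a simple eigenvalue of $A$. Let $\phi(s)$ be $\det(sI-A)/(s-1)$, scaled so that $\phi(1)=1$. The Cayley–Hamilton theorem gives $(A-I)\phi(A)=0$, so each column of $\phi(A)$ is a multiple of $\mathbf 1$. Since $\mathbf 1^T\phi(A)=\mathbf 1^T$, each column equals $\mathbf 1/n$. $\square$

**Lemma A.2** (Urysohn's inequality [17]). If $S\subset\mathbb R^d$ is nonempty, compact and convex, then $(\operatorname{vol}S/\operatorname{vol}\mathbb B)^{1/d}$ is at most the average of $\max_{y\in S}\langle u,y\rangle$ over unit vectors $u$.

**Lemma A.3.** Let $\nu,\nu'$ be distributions on a finite set with $|\nu'-\nu|\le\nu/(2N)$ pointwise, and let $h\le N$. Then $\nu^{\otimes h}$ and $\nu'^{\otimes h}$ can be coupled so that the two tuples always differ in at most one coordinate.

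*Proof:* Let $\pi$ be a nonnegative measure on pairs with marginals $(\nu-\nu')_+$ and $(\nu'-\nu)_+$. For $l\le h$, define a product measure $\Gamma_l$ on pairs of tuples as follows. The tuples agree outside coordinate $l$. Each coordinate before $l$ has law $\nu'$, each coordinate after $l$ has law $\nu$, and the pair at coordinate $l$ is weighted by $\pi$.

Let $\Gamma=\sum_l\Gamma_l$, with marginals $\Gamma^{(1)}$ and $\Gamma^{(2)}$. Telescoping gives $\Gamma^{(2)}-\Gamma^{(1)}=\nu'^{\otimes h}-\nu^{\otimes h}$. With $\delta=1/(2N)$,

$$\Gamma^{(1)}\le\sum_{l=1}^h(1+\delta)^{l-1}\delta\,\nu^{\otimes h}\le(e^{1/2}-1)\,\nu^{\otimes h}.$$

Thus $\nu^{\otimes h}-\Gamma^{(1)}$ is nonnegative. Placing this measure on the diagonal and adding $\Gamma$ gives the required coupling. $\square$
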